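# Anchor-Regularized Learning Without a Common Clock: Fast Last-Iterate Rates and a Resonance Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Anchor-regularized follow-the-regularized-leader (AR-FTRL) learns a zero-sum matrix game by having both players reset their anchors in the same rounds. We ask what happens when each player resets on its own schedule. Staggered resets turn out to be harmless, whereas uneven epoch lengths can be fatal. Let $\tau$ be the metric-subregularity constant and $\mu\ge\|A\|$ the regularization strength. If the players' epochs have comparable lengths and grow by a factor of at most $1+c\tau^2/\mu^2$ per reset, the anchors converge at rate $\widetilde{\mathcal O}(t^{-1/2})$ under noisy gradients. This threshold is tight up to a constant. We construct two schedules with variation $1+C\tau^2/\mu^2$ such that either gives the fast rate when shared, yet play never converges when the players use one each. A warm start removes the obstruction and extends the guarantee to every round. Under bandit feedback, with private parameters and private, erratic reset times, the $L^2$ norm of the gap of the played profile is then $\widetilde{\mathcal O}(t^{-1/2})$ in every game with a unique equilibrium. With a different learning rate it is $\widetilde{\mathcal O}(t^{-1/3})$ in every game. The constants depend on the game.

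## 1 Introduction

This paper concerns the coordination that last-iterate convergence requires in two-player zero-sum matrix games. A learning rule is called uncoupled when each player uses only its own feedback. Such a rule may still rely on a detailed agreement, made before play, about when each player does what.

AR-FTRL (Anonymous, 2026) is an example. Each player regularizes toward an anchor, runs log-barrier FTRL for an epoch, and adopts its last iterate as the next anchor. At the reset times, the gap is $\widetilde{\mathcal O}(t^{-1/2})$ under noisy gradients.[^1] The same holds under bandit feedback if the equilibrium is unique and fully mixed. The proof views an epoch as one step of the proximal point method, so it needs both players to reset in the same rounds. With different schedules, the opponent's anchor moves in mid-epoch, and no fixed regularized game is being solved. *Must the resets be synchronized, and if not, which schedules can be combined?*

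We answer with an energy argument in place of the proximal point argument. A player's epoch length acts as its inertia. Play within an epoch dissipates energy, and a reset adds essentially no energy unless it increases the inertia. The timing of the resets is therefore irrelevant, but changes in epoch length can pump energy into the cycling of the game.

Our contributions are threefold.

1. **Private schedules.** Unmodified AR-FTRL keeps its rate when the players use different start times, parameters and reset times, provided their epochs are comparable and grow slowly (Theorem 5.2).
2. **Every round, under bandit feedback.** A warm start permits erratic reset times and gives the rate $\widetilde{\mathcal O}(t^{-1/2})$ at every round (Theorem 6.2). The equilibrium must be unique but need not be fully mixed.
3. **A matching obstruction.** Without the warm start, the tolerated variation in epoch length is $\Theta(\tau^2/\mu^2)$. Beyond it, convergence itself can fail (Theorem 7.1).

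**Table 1:** Last-iterate guarantees under bandit feedback with unobserved opponent actions. Constants in the last three rows depend on the game.

| Work | Games | Rounds covered | Schedules | Gap |
|---|---|---|---|---|
| Cai et al. (2023) | all | every round | shared | $L^2$: $\widetilde{\mathcal O}(t^{-1/6})$ |
| Fiegel et al. (2026) | all | every round | shared | high probability: $\widetilde{\mathcal O}(t^{-1/4})$ |
| Anonymous (2026) | unique, fully mixed equilibrium | reset times | shared | $L^2$: $\widetilde{\mathcal O}(t^{-1/2})$ |
| **This work** | unique equilibrium | every round | private | $L^2$: $\widetilde{\mathcal O}(t^{-1/2})$ |
| **This work** | all | every round | private | $L^2$: $\widetilde{\mathcal O}(t^{-1/3})$ |

[^1]: $\widetilde{\mathcal O}$ hides logarithmic factors in time and constants that do not depend on time.

## 2 Related Work

**Learning with stochastic feedback.** Table 1 lists the closest bandit results. The rate $t^{-1/2}$ is known at every round when opponent actions are observed (Hait et al., 2026; Zhang, 2026). Under noisy gradients, Kim & Alacaoglu (2026) obtain an anytime $t^{-1/4}$ rate for general monotone problems. Hsieh et al. (2020) obtain $t^{-1/2}$ for the base iterates of an extragradient method in unconstrained affine problems.

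Fiegel et al. (2025) prove an $\Omega(t^{-1/4})$ lower bound under the hypothesis that the maximizer's sampled action is never observed. Our maximizer uses its own sampled action, so our dynamics lie outside that hypothesis.

**Reference resets and heterogeneous players.** Resetting a reference strategy predates AR-FTRL (Perolat et al., 2021; Abe et al., 2023; 2024), and these methods also reset all players together. Savcı (2026) uses a running average instead and proves local convergence. Other work allows delayed feedback (Ao et al., 2023; Esposito et al., 2026) or heterogeneous learning rules (Arslantas et al., 2023), without treating anchor resets.

**Energy methods and resonance.** Adding the players' storage functions is the idea behind passivity in games (Fox & Shamma, 2013; Cheung & Piliouras, 2021). Anagnostides et al. (2022) bound the movement of the iterates using the nonnegativity of total regret, as we do. The storage function for anchor resets and the estimate in Lemma A.3 are, to our knowledge, new. Periodically varying *payoffs* are known to cause divergence (Feng et al., 2023; Fujimoto et al., 2025). Our game is fixed, and the instability is a parametric resonance (Landau & Lifshitz, 1976, §27) created by the schedules.

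## 3 Preliminaries

**Game and gap function.** We study $\min_{x\in\mathcal X}\max_{y\in\mathcal Y}x^\top Ay$ on the simplices $\mathcal X=\Delta_m$ and $\mathcal Y=\Delta_n$. Write $z=(x,y)\in\mathcal Z=\mathcal X\times\mathcal Y$ and $F(z)=(Ay,-A^\top x)$. The equilibrium set is $\mathcal Z^*=\mathcal X^*\times\mathcal Y^*$. Unmarked norms are Euclidean or spectral, and $\Pi$ denotes Euclidean projection. The gap satisfies
$$
\mathrm{GAP}(z):=\max_{z'\in\mathcal Z}\langle F(z),z-z'\rangle\le\sqrt2\,\|A\|\operatorname{dist}(z,\mathcal Z^*).\tag{1}
$$

**Lemma 3.1** (Wei et al., 2021, Theorem 5). *There is $\tau>0$ such that every $z\in\mathcal Z\setminus\mathcal Z^*$ satisfies*
$$
\sup_{z'\in\mathcal Z\setminus\{z\}}\frac{\langle F(z),z-z'\rangle}{\|z-z'\|}\ge\tau\operatorname{dist}(z,\mathcal Z^*).
$$

**Protocol.** In round $t$ the players choose $z^t=(x^t,y^t)$, and each receives its own block of an estimate $\widehat F^t$ of $F(z^t)$. The history just before this feedback is $\mathcal H_t$.

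## 4 Anchor-Regularized FTRL with Private Clocks

Consider one player, with simplex $\Delta_d$. It privately fixes a strength $\mu>0$, reset times $0\le T_0<T_1<\cdots$, warm-start weights $M_k\ge0$, and a bounded sequence of learning rates $\eta_k>0$. Its epoch $k$ consists of rounds $T_{k-1}+1,\dots,T_k$. We call
$$
N_k:=T_k-T_{k-1}\quad\text{and}\quad W_k:=N_k+M_k
$$
the *length* and the *inertia* of the epoch. The first anchor $r_1$ is uniform, and it is played until round $T_0$.

Let $g_{k,1},g_{k,2},\dots$ be the player's feedback in epoch $k$, and let $h(w):=-\sum_i\log(d\,w_i)\ge0$. Define
$$
\Phi_{k,s}(w):=\Big\langle\sum_{v=1}^sg_{k,v},w\Big\rangle+\frac{\mu(s+M_k)}2\|w-r_k\|^2+\frac{h(w)}{\eta_k}.\tag{2}
$$
Set $w_{k,0}:=r_k$ and $w_{k,s}:=\arg\min_{w\in\Delta_d}\Phi_{k,s}(w)$ for $s\ge1$. The player plays $w_{k,0},\dots,w_{k,N_k-1}$ in the epoch and then resets to $r_{k+1}:=w_{k,N_k}$.

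With $M_k=0$ and constant $\eta_k$, this is exactly AR-FTRL. We call a player *warm-started* if $\liminf_kM_k/W_k>0$. We write $r^t=(r^t_x,r^t_y)$ for the anchors in force in round $t$.

**Assumption 4.1** ($(K,\epsilon)$-compatibility). *Here $K\ge2$ is an integer and $\epsilon\in[0,1]$. The players' strengths satisfy $1/K\le\mu_x/\mu_y\le K$. For some $\alpha\ge0$, all but finitely many epochs satisfy:*

*(a) Comparable scales: $W_I\le KN_{I'}$ whenever epochs $I$ and $I'$ share a round, including $I=I'$.*

*(b) Slow growth: $W_{k+1}\le(1+\epsilon)W_k$.*

*(c) Long epochs: $N_k\ge T_k/\log^\alpha T_k$.*

Nothing is assumed about the relative position of the resets. Let $\bar\mu:=\max\{\mu_x,\mu_y\}$ and $\lambda:=\max\{1,\|A\|/\bar\mu\}$. Decrease $\tau$ if necessary so that $\tau\le\bar\mu$. Our threshold is
$$
\epsilon_*:=\frac{10^{-7}}{K^{14}\lambda^6}\cdot\frac{\tau^2}{\bar\mu^2},\tag{3}
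$$
where the numerical constant is not optimized.

**Example 4.2** (No tuning and no agreement on parameters). Call a schedule *balanced* if $c\le N_k\log T_{k-1}/T_{k-1}\le c'$ for large $k$, with private constants $0<c\le c'$. The sub-geometric schedule of Anonymous (2026) is balanced, as is $N_k=\lceil c_1\exp(c_2\sqrt k)\rceil$ for any $c_1,c_2>0$. Consider two kinds of player.

- A *plain* player has a balanced schedule with $N_{k+1}/N_k\to1$ and uses $M_k=0$.
- An *erratic* player has an arbitrary balanced schedule. For large $k$ it chooses $M_k$ so that $W_k=2c'T_{k-1}/\log T_{k-1}$. It is warm-started, since $M_k\ge W_k/2$.

For both kinds, $W_{k+1}/W_k\to1$, and the epoch containing round $t$ has length and inertia $\Theta(t/\log t)$. Any two such players are thus $(K,\epsilon)$-compatible for one $K$ and all $\epsilon\in(0,1]$. They meet the threshold (3) in every game.

## 5 Warm-up: Noisy Gradient Feedback

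**Assumption 5.1.** *For every $t$, $\mathbb E[\widehat F^t\mid\mathcal H_t]=F(z^t)$ and $\mathbb E[\|\widehat F^t\|^2\mid\mathcal H_t]\le G^2$.*

### 5.1 Convergence guarantee

**Theorem 5.2** (Private schedules under noisy gradients). *Suppose Assumption 5.1 holds and the players are $(K,\epsilon)$-compatible with $\epsilon\le\epsilon_*$. Let each use its own constant learning rate. Then, in every game:*

*(i) $(\mathbb E[\mathrm{GAP}(r^t)^2])^{1/2}=\widetilde{\mathcal O}(t^{-1/2})$.*

*(ii) $\sum_{t\le T}\mathbb E[\mathrm{GAP}(z^t)^2]$ is at most polylogarithmic in $T$.*

*(iii) If both players are warm-started, then $(\mathbb E[\mathrm{GAP}(z^t)^2])^{1/2}=\widetilde{\mathcal O}(t^{-1/2})$ at every round $t$.*

Parts (i) and (ii) cover unmodified AR-FTRL.

### 5.2 Proof sketch

After $s$ rounds of an epoch, a player stores an energy of roughly
$$
\frac\mu2\Big[(s+M)\|w_s-w^*\|^2+(N-s)\|r-w^*\|^2\Big],
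$$
where $w^*$ is an equilibrium strategy. Up to noise, each round lowers this energy by the player's regret against $w^*$ plus the dissipation $\frac\mu2\|w_s-r\|^2$. The two regrets have a nonnegative sum in every round, wherever the players are in their epochs.

Just before a reset, the energy is $\frac{\mu W_k}{2}\|r_{k+1}-w^*\|^2$. Just after it, the same expression holds with $W_{k+1}$. A reset therefore adds at most an $\epsilon$ fraction.

The main step shows that, summed over time, the dissipation is at least of order $\tau^2/\bar\mu^2$ times the energy per epoch. The difficulty is that each anchor is perturbed by the opponent's mid-epoch resets. Comparing each epoch with a short projected gradient step makes these perturbations small enough to absorb. The energy then stays polylogarithmic, while the inertia is nearly $t$. Appendix A gives the proof.

## 6 Main Result: Bandit Feedback

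### 6.1 Feedback model

**Assumption 6.1.** *Given $\mathcal H_t$, the players independently draw $i_t\sim x^t$ and $j_t\sim y^t$. Each sees its own action and a payoff $R_t$ with $|R_t|\le B$ and $\mathbb E[R_t\mid\mathcal H_t,i_t,j_t]=A_{i_tj_t}$.*

The players use the unbiased estimates $\widehat F^t_x=R_te_{i_t}/x^t_{i_t}$ and $\widehat F^t_y=-R_te_{j_t}/y^t_{j_t}$.

### 6.2 Convergence guarantee

**Theorem 6.2** (Private schedules under bandit feedback). *Suppose Assumption 6.1 holds and the players are $(K,\epsilon)$-compatible with $\epsilon\le\epsilon_*$. Let each choose its own $\eta\in(0,1/B)$.*

*(a) If the equilibrium is unique and $\eta_k=\eta/\log(eW_k)$, then conclusions (i)–(iii) of Theorem 5.2 hold. If it is also fully mixed, they hold with $\eta_k=\eta$ as well.*

*(b) In every game, with $\eta_k=\eta W_k^{-1/3}$, conclusions (i) and (iii) hold with $t^{-1/3}$ in place of $t^{-1/2}$.*

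Almost every payoff matrix has a unique equilibrium. In any such game, two erratic players from Example 4.2 have gap $\widetilde{\mathcal O}(t^{-1/2})$ at every round. Thus the rate of Anonymous (2026) needs neither shared resets, nor full mixing, nor a restriction to the reset times.

### 6.3 Proof sketch

Only the noise estimate changes. After $s$ rounds of an epoch, a coordinate of size $w_i$ contributes about $\min\{\eta_kw_i,1/(sw_i)\}$.

On the equilibrium support, we split according to whether $w_i$ is small, following Anonymous (2026, Lemma C.6). Off the support, strict complementarity makes the total regret at least proportional to $w_i$, which pays for the noise once $\eta_k$ is small. Without uniqueness, we bound the minimum by the geometric mean. Appendix B gives the proof.

## 7 Resonance: The Threshold Is Tight

**Theorem 7.1** (Two good schedules that cannot be combined). *There are absolute constants $a_0,C_0>0$ with the following property. For all $\mu,\eta>0$ and $a\in(0,a_0]$, there are a $2\times2$ game and two balanced schedules such that:*

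*(i) The equilibrium is unique and fully mixed, $\|A\|\le\mu$, and Lemma 3.1 holds with $\tau=a\mu/4$.*

*(ii) With $M_k=0$, the schedules are $(2,C_0a^2)$-compatible, and each satisfies $|N_{k+1}/N_k-1|\le C_0a^2$.*

*(iii) Suppose the players run AR-FTRL with parameters $\mu,\eta$ and exact gradients, using one schedule each. Then $\mathrm{GAP}(r^t)\ge a\mu/40$ for all $t$, and $\mathrm{GAP}(z^t)\ge a\mu/80$ on a set of rounds of density one.*

*(iv) If both instead use the same one of the two schedules, then $\mathrm{GAP}(r^t)=\widetilde{\mathcal O}(t^{-1/2})$.*

Exact gradients satisfy Assumption 5.1. Hence, for $K=2$ and $\|A\|\le\mu$, the threshold (3) is tight up to an absolute factor. The schedules are balanced, so the warm start of Example 4.2 restores the fast rate without moving any reset.

In the construction, the anchors circle the equilibrium once in about $2\pi/a$ epochs, losing at most an $\mathcal O(a)$ fraction of their distance to it. One player varies its epoch length by a relative amount $\kappa a$, at twice the frequency of this rotation. That takes a change of only $\mathcal O(\kappa a^2)$ per epoch, and for a large constant $\kappa$ it outweighs the loss. Appendix C gives the proof.

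## 8 Conclusion and Limitations

Anchor-regularized players need a slowly growing inertia, but they do not need a common clock. For AR-FTRL, the tolerated variation in epoch length is of order $\tau^2/\mu^2$. A warm start separates the inertia from the reset times and yields guarantees at every round.

Our constants depend on the game and can be exponentially large in $\bar\mu^2/\tau^2$ for balanced schedules. The $t^{-1/2}$ bandit rate requires a unique equilibrium. The reset times must be deterministic and comparable in scale. The counterexample is proved for exact gradients only, and it matches the threshold only when $\|A\|\le\mu$.

## A Proofs for Theorem 5.2

In Appendices A and B, $C$ is a finite constant that may depend on the game, the noise bound and the players' choices, but not on time. Fix a round by which both players have started and all exceptions to Assumption 4.1 have passed. Earlier rounds, and the finitely many epochs involving them, contribute at most $C$ to each sum below. We absorb them without comment.

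In both feedback models, the feedback is conditionally unbiased and $\mathbb E\|\widehat F^t\|_1\le C$.

Within one epoch of one player, we drop the index $k$. Define the *stability terms*
$$
S_0:=\|g_1\|_1,\qquad S_s:=\Phi_{s+1}(w_s)-\Phi_{s+1}(w_{s+1})\ge0\quad(1\le s<N).
$$
For $s\ge1$, the minimizer $w_s$ lies in the relative interior, so $\nabla\Phi_s(w_s)$ is orthogonal to the simplex. Expanding $\Phi_{s+1}$ around $w_s$ gives
$$
S_s=\sup_w\Big\{\langle g_{s+1}+\mu(w_s-r),w_s-w\rangle-\frac{\mu(s+1+M)}2\|w-w_s\|^2-\frac{D_h(w,w_s)}\eta\Big\},\tag{4}
$$
where $D_h$ is the Bregman divergence of $h$.

Let $S^t$ be the sum of the two players' stability terms in round $t$. Let $\Omega_T$ be the sum of $\log(eW_k)/\eta_k$ over all epochs of both players that have begun by round $T$. Put
$$
\mathcal S_T:=1+\Omega_T+\sum_{t<T}\mathbb ES^t,\qquad\Gamma_t:=\min_{z^*\in\mathcal Z^*}\langle F(z^t),z^t-z^*\rangle.
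$$
We have $\Gamma_t\ge0$, since skew-symmetry gives $\langle F(z),z-z^*\rangle=\langle F(z^*),z-z^*\rangle\ge0$.

### A.1 Proof of Theorem 5.2

The following bound holds in both feedback models.

**Proposition A.1** (Energy bound). *Suppose the players are $(K,\epsilon)$-compatible with $\epsilon\le\epsilon_*$. Consider either player, with equilibrium strategies $\mathcal W^*$. If round $T$ lies in its epoch $k$ and it plays $w^T$, then*
$$
W_k\,\mathbb E\operatorname{dist}(r_k,\mathcal W^*)^2+M_k\,\mathbb E\operatorname{dist}(w^T,\mathcal W^*)^2+\sum_{t<T}\mathbb E\big[\Gamma_t+\operatorname{dist}(z^t,\mathcal Z^*)^2\big]\le C\mathcal S_T.
$$

By Assumption 4.1(c), only $\mathcal O(\log^{\alpha+1}T)$ epochs begin by round $T$. Each has $W_k\le2W_{k-1}\le2KN_{k-1}\le2KT$. The epoch containing round $T$ has $W_k\ge T/(C\log^\alpha T)$. Proposition A.1 and (1) therefore give
$$
\mathbb E\,\mathrm{GAP}(r^T)^2\le\frac{C\mathcal S_T\log^\alpha T}T,\qquad\sum_{t<T}\mathbb E\,\mathrm{GAP}(z^t)^2\le C\mathcal S_T.\tag{5}
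$$
For warm-started players, the first bound also holds with $z^T$ in place of $r^T$.

Under Assumption 5.1, drop $D_h$ in (4) and complete the square. This gives
$$
\mathbb ES_s\le\frac{G^2+2\mu^2}{\mu(s+1)}\qquad(s\ge1).
$$
Each epoch thus contributes at most $C\log(eW_k)$, and $\mathcal S_T=\mathcal O(\log^{\alpha+2}T)$. All three claims follow from (5). ∎

### A.2 Proof of Proposition A.1

Within an epoch, let $L_s:=\sum_{v\le s}g_v$. Define the storage functions $V_0(w):=\frac{\mu W}2\|w-r\|^2$ and
$$
V_s(w):=\langle L_s,w\rangle+\frac{\mu W}2\|w-r\|^2-\Phi_s(w_s)\qquad(1\le s\le N).
$$

**Lemma A.2** (One player). *For all $w\in\Delta_d$,*
$$
V_{s+1}(w)\le V_s(w)-\langle g_{s+1},w_s-w\rangle-\frac\mu2\|w_s-r\|^2+S_s,\tag{6}
$$
$$
V_s(w)\ge\frac\mu2\Big[(s+M)\|w-w_s\|^2+(N-s)\|w-r\|^2\Big]-b_s.\tag{7}
$$
*Here $b_s\ge0$ does not depend on $w$, and $\mathbb Eb_s\le C\log(eW)/\eta$.*

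For an epoch $I$, let $\delta_I$ be the distance between its anchor and the same player's next anchor. Sums over $I<T$ range over the epochs of both players that end before round $T$. Define
$$
\mathcal D_T:=\sum_{t<T}\mathbb E\|z^t-r^t\|^2,\qquad\mathcal R_T:=\sum_{t<T}\mathbb E\operatorname{dist}(r^t,\mathcal Z^*)^2+\sum_{I<T}N_I\,\mathbb E\delta_I^2.
$$

**Lemma A.3** (Dissipation controls the anchors). *Under Assumption 4.1,*
$$
\mathcal R_T\le\Lambda\mathcal D_T+C\mathcal S_T,\qquad\Lambda:=2\cdot10^6K^{12}\lambda^6\bar\mu^2/\tau^2.
$$

If round $t$ follows $s<N$ observations in the minimizer's current epoch, let $P^x_t:=\min_{w\in\mathcal X^*}V_s(w)$. Define $P_t^y$ likewise, and let $P_t:=P_t^x+P^y_t$. The minimizing points are unique and $\mathcal H_t$-measurable, and together they form an element of $\mathcal Z^*$.

Apply (6) to both players at these points. By unbiasedness, the round lowers the expected total storage by at least
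$$
\mathbb E\Big[\Gamma_t+\frac{\bar\mu}{2K}\|z^t-r^t\|^2-S^t\Big].
$$

Now suppose that a player's epoch $I$ ends with this round. Let $r^+$ and $W^+$ be its next anchor and inertia. By (7) with $s=N$, the reset raises its storage by at most
$$
b_N+\frac\mu2(W^+-W)\operatorname{dist}(r^+,\mathcal W^*)^2\le b_N+\bar\mu\epsilon KN_I\big(\operatorname{dist}(r,\mathcal W^*)^2+\delta_I^2\big).
$$
Summing over rounds and resets yields
$$
\mathbb EP_T+\sum_{t<T}\mathbb E\Gamma_t+\frac{\bar\mu}{2K}\mathcal D_T\le C\mathcal S_T+\bar\mu\epsilon K\mathcal R_T.
$$
By (3), $\epsilon K\Lambda\le1/(4K)$. Lemma A.3 therefore gives
$$
\mathbb EP_T+\sum_{t<T}\mathbb E\Gamma_t+\frac{\bar\mu}{4K}\mathcal D_T\le C\mathcal S_T.\tag{8}
$$

By (7), each player's storage is at least $\frac{\mu M}2\operatorname{dist}(w^T,\mathcal W^*)^2-b_s$. So (8) bounds the second term of the proposition, as well as $\sum_{t<T}\mathbb E\Gamma_t$ and $\mathcal D_T$, by $C\mathcal S_T$. Lemma A.3 then bounds
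$$
\sum_{t<T}\mathbb E\operatorname{dist}(z^t,\mathcal Z^*)^2\le2\mathcal D_T+2\mathcal R_T\le C\mathcal S_T.
$$
Finally, at the first round of its epoch $k$, the player's storage equals $\frac{\mu W_k}2\operatorname{dist}(r_k,\mathcal W^*)^2$. Applying (8) at that round bounds the first term, because $\mathcal S_T$ is nondecreasing. ∎

### A.3 Proof of Lemma A.2

For $s\ge1$, we have
$$
V_{s+1}(w)-V_s(w)=\langle g_{s+1},w\rangle+\Phi_s(w_s)-\Phi_{s+1}(w_{s+1}),
$$
$$
\Phi_{s+1}(w_s)=\Phi_s(w_s)+\langle g_{s+1},w_s\rangle+\frac\mu2\|w_s-r\|^2.
$$
These give (6) with equality. For $s=0$, use $w_0=r$ and $\Phi_1(w_1)\ge\langle g_1,w_1\rangle\ge\langle g_1,w_0\rangle-\|g_1\|_1$.

Inequality (7) holds at $s=0$ with $b_0=0$. For $s\ge1$, let $Q:=\Phi_s-h/\eta$ be the quadratic part of $\Phi_s$. Optimality of $w_s$ gives
$$
\langle\nabla Q(w_s),w-w_s\rangle=\frac1\eta\Big(\sum_i\frac{w_i}{w_{s,i}}-d\Big)\ge-\frac d\eta.\tag{9}
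$$
Moreover,
$$
V_s(w)=Q(w)-Q(w_s)-\frac{h(w_s)}\eta+\frac{\mu(N-s)}2\|w-r\|^2.
$$
Expanding $Q$ around $w_s$ proves (7) with $b_s:=(d+h(w_s))/\eta$.

Taking $w=e_i$ in the equality in (9) shows that $1/w_{s,i}\le d+\eta(\|L_s\|_1+2\mu W)$. Since $\mathbb E\|L_s\|_1\le CW$ and the learning rates are bounded, Jensen's inequality gives $\mathbb Eh(w_s)\le C\log(eW)$. ∎

### A.4 Proof of Lemma A.3

Set $\nu:=12K^3\lambda^2\bar\mu$ and define the residuals
$$
\sigma_x(x,y):=\|x-\Pi_{\mathcal X}(x-Ay/\nu)\|,\qquad\sigma_y(x,y):=\|y-\Pi_{\mathcal Y}(y+A^\top x/\nu)\|.
$$
Each is $1$-Lipschitz in each argument, because $\Pi$ and $\mathrm{Id}-\Pi$ are nonexpansive and $\|A\|\le\nu$.

For an epoch $I$, let $\sigma_I$ be its owner's residual at the pair of anchors in force in its first round. Put
$$
\chi_I:=\sigma_I^2+\delta_I^2,\qquad\mathcal J_T:=\sum_{I<T}N_I\,\mathbb E\chi_I.
$$
At most $K$ opposing epochs end inside $I$, since each has length at least $N_I/K$.

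**Step 1: One epoch.** Let $I$ belong to the minimizer; the other case is symmetric. Let $(r,q)$ be the anchors in its first round, let $r^+$ be the minimizer's next anchor, and let $p:=\Pi_{\mathcal X}(r-Aq/\nu)$. The projection inequality gives, for $x\in\mathcal X$,
$$
\langle Aq,x-p\rangle\ge\nu\langle r-p,x-p\rangle=\frac\nu2\big(\sigma_I^2+\|x-p\|^2-\|x-r\|^2\big).
$$
Applying Young's inequality to $\langle A(y^t-q),x^t-p\rangle$, we obtain
$$
\langle Ay^t,x^t-p\rangle\ge\frac\nu2\sigma_I^2-\frac\nu2\|x^t-r\|^2-\frac{\|A\|^2}{2\nu}\|y^t-q\|^2.
$$
The point $p$ is determined when $I$ begins. Sum (6) over $I$ with $w=p$, apply (7) at $s=N$, and take expectations:
$$
\begin{aligned}
&\mu_xW\,\mathbb E\|r^+-p\|^2+(\nu N-\mu_xW)\,\mathbb E\sigma_I^2\\
&\qquad\le\sum_{t\in I}\mathbb E\Big[\nu\|x^t-r\|^2+\frac{\|A\|^2}\nu\|y^t-q\|^2\Big]+2\,\mathbb E\Big[b_N+\sum_{s<N}S_s\Big].
\end{aligned}\tag{10}
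$$
We have $\bar\mu N/K\le\mu_xW\le\nu N/2$ and $\chi_I\le3(\|r^+-p\|^2+\sigma_I^2)$. Hence the left side of (10) is at least $\frac{\bar\mu}{3K}N\,\mathbb E\chi_I$.

**Step 2: Absorbing the opponent's resets.** For $t\in I$,
$$
\|y^t-q\|\le\|y^t-r_y^t\|+\sum_{I'}\delta_{I'},
$$
where $I'$ ranges over the opposing epochs that end inside $I$. There are at most $K$ of them, and each has $N_I\le KN_{I'}$. Therefore
$$
\sum_{t\in I}\|y^t-q\|^2\le2\sum_{t\in I}\|y^t-r^t_y\|^2+2K^2\sum_{I'}N_{I'}\chi_{I'}.
$$
Each epoch ends inside just one opposing epoch. Summing (10) over all $I<T$ thus gives
$$
\frac{\bar\mu}{3K}\mathcal J_T\le\Big(\nu+\frac{2\|A\|^2}\nu\Big)\mathcal D_T+\frac{2K^2\|A\|^2}\nu\mathcal J_T+C\mathcal S_T.
$$
Our choice of $\nu$ ensures $2K^2\|A\|^2/\nu\le\bar\mu/(6K)$ and $2\|A\|^2/\nu\le\nu$. Hence
$$
\mathcal J_T\le144K^4\lambda^2\mathcal D_T+C\mathcal S_T.\tag{11}
$$

**Step 3: Both residuals at the same anchors.** Let $t<T$ lie in the minimizer's epoch $I^+$, and let $I$ be its preceding epoch. By Lipschitz continuity,
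$$
\sigma_x(r^t)\le\sigma_I+\delta_I+\sum_{I'}\delta_{I'},
$$
where $I'$ ranges over the at most $2K$ opposing epochs that end inside $I\cup I^+$ before round $t$. Since $2K+2\le3K$,
$$
\sigma_x(r^t)^2\le3K\Big(\chi_I+\sum_{I'}\chi_{I'}\Big).
$$
We now count how often each term occurs as $t$ varies. Assumption 4.1 gives $N_{I^+}\le2W_I\le2KN_I$. It also gives $N_{I^+}\le2KN_{I'}$ if $I'$ ends in $I$, and $N_{I^+}\le KN_{I'}$ if $I'$ ends in $I^+$.

So an epoch $I$ occurs at most $2KN_I$ times in its owner's bounds and at most $3KN_I$ times in its opponent's. Adding the two players,
$$
\sum_{t<T}\mathbb E\big[\sigma_x(r^t)^2+\sigma_y(r^t)^2\big]\le15K^2\mathcal J_T+C.\tag{12}
$$

**Step 4: From residuals to distances.** We use the standard natural-residual argument (Facchinei & Pang, 2003). For $z\in\mathcal Z$, let $p:=\Pi_{\mathcal Z}(z-F(z)/\nu)$, so that $\|z-p\|^2=\sigma_x(z)^2+\sigma_y(z)^2$. For all $z'\in\mathcal Z$, the projection inequality implies
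$$
\langle F(p),p-z'\rangle\le(\nu+\|A\|)\|z-p\|\,\|p-z'\|.
$$
Lemma 3.1 at $p$ and the bound $\tau+\|A\|\le\nu$ give
$$
\operatorname{dist}(z,\mathcal Z^*)\le\Big(1+\frac{\nu+\|A\|}\tau\Big)\|z-p\|\le\frac{2\nu}\tau\|z-p\|.
$$
With (12), this yields $\mathcal R_T\le61K^2(\nu/\tau)^2\mathcal J_T+C$. Substituting (11) and using $61\cdot144^2\le2\cdot10^6$ completes the proof. ∎

## B Proofs for Theorem 6.2

### B.1 Proof of Theorem 6.2

By (5), it suffices to bound $\mathcal S_T$. We use the following estimate, a variant of Proposition C.9 of Anonymous (2026).

**Lemma B.1** (Stability under bandit feedback). *If $\sup_k\eta_kB<1$, then for $s\ge1$ the conditional expectation of $S_s$, given the history before the round's feedback, is at most*
$$
\frac C{s+1}+C\sum_{i=1}^d\min\Big\{\eta_kw_{s,i},\ \frac1{(s+1)w_{s,i}}\Big\}.
$$

In particular, $\mathcal S_T$ is finite.

**Part (a).** Every matrix game has an equilibrium in which each unplayed action is strictly suboptimal (Goldman & Tucker, 1956). The unique equilibrium $z^*$ therefore has this property. Hence, for some $c_*>0$,
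$$
\Gamma_t=\langle F(z^*),z^t-z^*\rangle\ge c_*\sum_{i:\,z_i^*=0}z_i^t.
$$
The coordinates outside the support thus contribute at most $C\bar\eta_t\Gamma_t$ in Lemma B.1, where $\bar\eta_t$ is the larger of the two current learning rates.

Let $\rho_*$ be the smallest positive coordinate of $z^*$, and fix $\vartheta\in(0,\rho_*/2]$. Consider a coordinate $i$ in the support.

- If $z^t_i\ge\vartheta$, its minimum in Lemma B.1 is at most $1/((s+1)\vartheta)$.
- Otherwise $|z_i^t-z_i^*|\ge\rho_*/2$, and its minimum is at most $4\eta_k\vartheta(z^t_i-z_i^*)^2/\rho_*^2$.

Summing over rounds, with $C$ independent of $\vartheta$,
$$
\mathcal S_T\le\frac C\vartheta(1+\Omega_T)+C\vartheta\sum_{t<T}\mathbb E\|z^t-z^*\|^2+C\sum_{t<T}\bar\eta_t\,\mathbb E\Gamma_t.
$$
By Proposition A.1, the middle term is at most $\mathcal S_T/3$ for a small enough fixed $\vartheta$. The last term is absent if $z^*$ is fully mixed. In general, $\bar\eta_t\to0$ and $\Gamma_t$ is bounded, so Proposition A.1 bounds that term by $C+\mathcal S_T/3$.

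Thus $\mathcal S_T\le C(1+\Omega_T)=\mathcal O(\log^{\alpha+3}T)$, and (5) gives the claims.

**Part (b).** Each minimum in Lemma B.1 is at most $\sqrt{\eta_k/(s+1)}$. An epoch therefore contributes at most
$$
C\Big(\sqrt{\eta_kN_k}+\frac{\log(eW_k)}{\eta_k}\Big)\le CW_k^{1/3}\log(eW_k)
$$
to $\mathcal S_T$. Hence $\mathcal S_T=\widetilde{\mathcal O}(T^{1/3})$, and (5) gives a mean squared gap of $\widetilde{\mathcal O}(T^{-2/3})$. ∎

### B.2 Proof of Lemma B.1

Split the quadratic term in (4) into two halves. The first half, together with $\mu\langle w_s-r,w_s-w\rangle$, contributes at most $2\mu/(s+1)$.

Let $i$ be the sampled action, and write $g_{s+1}=Re_i/w_{s,i}$ with $|R|\le B$. With $u:=w_i/w_{s,i}$, the remaining terms are at most
$$
R(1-u)-\frac{u-1-\log u}{\eta_k}-\frac{\mu(s+1)w_{s,i}^2}4(1-u)^2.
$$
Dropping the middle term and maximizing over $u$ gives at most $B^2/(\mu(s+1)w_{s,i}^2)$. Dropping the last term instead gives at most
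$$
\frac{\eta_kR-\log(1+\eta_kR)}{\eta_k}\le\frac{\eta_kB^2}{2(1-\eta_kB)}.
$$
Take the smaller bound and average over $i\sim w_s$. ∎

## C Proofs for Theorem 7.1

Let $\kappa$ be a large absolute constant, fixed below. Set $a_0:=\kappa^{-2}$ and $\gamma:=\kappa a$, so that $\gamma^2\le a$ and $\gamma\le1/\kappa$. In Steps 1–5, $\mathcal O(\cdot)$ hides absolute constants that do not depend on $\kappa$.

**Step 1: The game.** Let $b:=(1,-1)^\top/\sqrt2$ and
$$
A:=a\mu\,(b+\tfrac1{10}\mathbf 1)\,b^\top.
$$
In the isometric coordinates $\xi:=b^\top x+\frac1{10}$ and $\zeta:=b^\top y$, the payoff is $a\mu\xi\zeta$. The unique equilibrium is the interior point $(0,0)$, and the uniform profile is $(\frac1{10},0)$.

Both coordinate ranges contain $[-\frac12,\frac12]$, so
$$
\mathrm{GAP}(z)\ge\frac{a\mu}2\|(\xi,\zeta)\|.\tag{13}
$$
Since $\mathcal Z$ has diameter $2$, Lemma 3.1 holds with $\tau=a\mu/4$. Also $\|A\|\le2a\mu\le\mu$. This proves (i).

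**Step 2: The schedules.** For real $t\ge0$, let
$$
\ell(t):=\frac{t+t_*}{\log(t+t_*)},\qquad\varphi(t):=a\int_0^t\frac{dt'}{\ell(t')}.
$$
Take $t_*$ so large that $0\le\ell'\le a^2$ and that every $N\ge\ell(0)/2$ satisfies
$$
\frac1N\le a^2,\qquad\frac{\log(2eN)}{\eta\mu N}\le a^2.
$$
For a $3$-Lipschitz function $f$ with $|f|\le1$, chosen in Step 5, put
$$
\ell_x(t):=\ell(t)\big(1+\gamma f(\varphi(t))\big),\qquad\ell_y(t):=\ell(t).
$$
Both players start at $T_0=0$. An epoch that starts after $T$ rounds has length $\lceil\ell_x(T)\rceil$ for the minimizer and $\lceil\ell_y(T)\rceil$ for the maximizer.

Both $\ell_x$ and $\ell_y$ are $4\kappa a^2$-Lipschitz. Consequently $|N_{k+1}/N_k-1|\le5\kappa a^2\le a$. Throughout each epoch, its length equals its owner's function times $1+\mathcal O(a)$. Overlapping epochs thus have length ratio $1+\mathcal O(\gamma)$, which is at most $2$ for large $\kappa$.

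Both schedules are balanced, so (ii) holds with $C_0=5\kappa$.

**Step 3: One epoch.** Let $U(t)=(X(t),Y(t))$ be the coordinates of the anchors after $\lfloor t\rfloor$ rounds. For now, consider only times up to which $\|U\|\le3/10$.

After $s$ observations in an epoch with anchor $X$, the minimizer plays
$$
\xi_s=\arg\min_\xi\Big\{\frac{\mu s}2(\xi-X+a\bar\zeta_s)^2-\frac1\eta\log\big(1-2(\xi-\tfrac1{10})^2\big)\Big\},
$$
where $\bar\zeta_s$ averages the opponent's play in those $s$ rounds. Thus $\xi_s$ lies between $X-a\bar\zeta_s$ and $\frac1{10}$. Likewise, $\zeta_s$ lies between $Y+a\bar\xi_s$ and $0$.

By induction, all played coordinates lie in $[-\frac25,\frac25]$. There the barrier has derivative at most $4$ in absolute value, so
$$
|\xi_s-X+a\bar\zeta_s|\le\frac4{\eta\mu s},\qquad|\zeta_s-Y-a\bar\xi_s|\le\frac4{\eta\mu s}.\tag{14}
$$

An epoch $[T,T+N)$ of the minimizer meets at most three opposing epochs. By (14) and the choice of $t_*$, the opponent's play differs from its current anchor by $\mathcal O(a)$ on average over this epoch. Applying (14) at $s=N$ therefore gives
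$$
X(T+N)-X(T)=-\int_T^{T+N}\frac{aY(t)}{\ell_x(t)}\,dt+\mathcal O(a^2).
$$
The same holds for an epoch of the maximizer, with integrand $aX/\ell_y$ and a plus sign. In particular, a reset moves an anchor by $\mathcal O(a)$.

**Step 4: One period.** Use $\varphi$ as the time variable, and fix a period $[j\pi,(j+1)\pi]$. It contains $\mathcal O(1/a)$ epochs, and an incomplete epoch at either end contributes $\mathcal O(a)$. Summing Step 3 shows that, throughout the period,
$$
X(\varphi)=X(j\pi)-\int_{j\pi}^\varphi\frac Y{1+\gamma f}+\mathcal O(a),\qquad Y(\varphi)=Y(j\pi)+\int_{j\pi}^\varphi X+\mathcal O(a).
$$
By Grönwall's inequality, $U$ stays within $\mathcal O(a)$ of the solution of
$$
\widetilde X'=-\frac{\widetilde Y}{1+\gamma f},\qquad\widetilde Y'=\widetilde X,
$$
started at $U(j\pi)$. In polar coordinates $(\varrho,\psi)$, this solution satisfies
$$
(\log\varrho)'=\frac{\gamma f}2\sin2\psi+\mathcal O(\gamma^2),\qquad\psi'=1+\mathcal O(\gamma).\tag{15}
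$$

**Step 5: Choosing the modulation.** Let $\psi_j$ be the angle of $U(j\pi)$. For $u\in[0,\pi]$, set
$$
f(j\pi+u):=\pm\sin^2(u)\,\sin(2\psi_j+2u),
$$
with the plus sign if $\|U(j\pi)\|\le\frac1{10}$ and the minus sign otherwise. This function vanishes at the ends of each period and is $3$-Lipschitz. The point $U(j\pi)$ depends only on earlier values of $f$, and the feedback is exact. The recursion therefore defines two deterministic schedules.

Since $\int_0^\pi\sin^2(u)\sin^2(2\psi_j+2u)\,du=\pi/4$, equation (15) and $\gamma^2\le a$ give
$$
\|U((j+1)\pi)\|=\Big(1\pm\frac{\pi\kappa a}8\Big)\|U(j\pi)\|+\mathcal O(a).
$$
Fix $\kappa$ so large that, whenever $\|U(j\pi)\|\ge\frac1{20}$, the change in norm has the chosen sign. Each period then changes the norm by $\mathcal O(\gamma)$, upward if it is at most $\frac1{10}$ and downward otherwise.

Initially the norm is $\frac1{10}$. By induction it is $\frac1{10}+\mathcal O(\gamma)$ at the end of every period, and by (15) also within every period. For large $\kappa$, it therefore stays in $[\frac1{20},\frac15]$. One reset moves $U$ by only $\mathcal O(a)$, so $\|U\|$ can never first exceed $3/10$. This removes the restriction made in Step 3.

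Now (13) gives $\mathrm{GAP}(r^t)\ge a\mu/40$ for all $t$. By (14), $\|z^t-r^t\|\le1/40$ except in a bounded number of rounds after each reset. There are $\mathcal O(\log^2t)$ resets by round $t$, so these rounds have density zero. This proves (iii).

**Step 6: A shared schedule.** Lemma A.1 of Anonymous (2026) applies to AR-FTRL with any shared schedule under Assumption 5.1. It states that the root mean square distance $d_k$ from the $k$th anchor pair to $\mathcal Z^*$ satisfies
$$
d_{k+1}\le qd_k+C\sqrt{\frac{\log(eN_k)}{N_k}},\qquad q=\frac\mu{\sqrt{\mu^2+\tau^2}}<1.
$$
For a balanced schedule, the last term is at most a constant times $\beta_k:=\log(eT_k)/\sqrt{T_k}$, and $\beta_{k+1}/\beta_k\to1$. Induction shows that $d_{k+1}$ is at most a constant times $\beta_k$. With (1), this proves (iv). ∎
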